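# Exact Limits of Nuisance-Free Recovery in the Entangled-Shared Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) determine how much entanglement between shared content and modality-specific nuisance each of six linearized vision–language losses is guaranteed to tolerate. How much of this limit is due to the losses, and how much to the data? We answer this in their entangled-shared model, for linear encoders chosen by an arbitrary procedure.

With unrestricted nuisance covariance, we find exactly how many clean coordinates can be recovered from the population law. The procedure is given their variance parameters, assumed distinct, and bounds on the other parameters. The resulting region contains those of all six losses.

When every nuisance direction is noisier than every shared coordinate, alignment with orthonormal weights recovers all shared coordinates from the population law, at any entanglement strength.

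Finally, take Gaussian data with a fixed number of shared factors, a common isotropic noise variance $\sigma^2$, and nuisance covariances at least $hI$. Let the number of pairs $N$ grow in proportion to the dimension $d$, and put $\omega=1+\sigma^2/h$. The minimax fraction of squared encoder weight on nuisance coordinates is asymptotically $2d\,\omega(\omega-1)/(N-2d\omega)$ when $N>2d\omega^2$, and one otherwise. This value is the same for every bound on the entanglement.

## 1 Introduction

An encoder that reads nuisance coordinates is exposed to any later change in how nuisance relates to content. Cheng et al. [1] study this risk in a model where some shared factors appear twice: in coordinates of their own, and mixed into the nuisance coordinates. They prove two limits for linearized contrastive, match, latent-prediction and token-generation losses. Under full-rank entanglement, a nuisance-free optimum must discard the entangled factors altogether. The remaining clean factors are guaranteed to be found only inside a region of entanglement strengths that depends on the loss.

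Both limits concern particular objectives. Could another objective do better, and where must every method stop? The answer depends on a quantity that is absent from those recovery conditions: the smallest variance of the nuisance, which we call the *nuisance floor*. Without a floor, an entangled factor can have exactly the law of a clean one. With a high enough floor, the shared coordinates are identified as the coordinates on which the two modalities differ least.

To our knowledge, earlier recovery diagrams compare fixed objectives [1, 2]. Earlier optimality results for two-view estimation target canonical directions, which in this model are themselves contaminated by nuisance. Appendix A.1 discusses this work and the classical ideas we use.

We make three contributions:

- **The exact recovery region over all procedures**, at the population level, when the clean variance parameters are known and distinct. It can exceed the entanglement tolerance of the best of the six losses by an unbounded factor (Section 2).
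- **A loss that recovers every shared coordinate at any entanglement strength**, at the population level, provided the nuisance coordinates are strictly noisier than the shared ones. We also find the exact unavoidable leakage under isotropic noise when there is no floor (Section 3).
- **The exact asymptotic minimax leakage and sample threshold**, for Gaussian data with fixed shared dimension, a common isotropic noise level and a positive floor. One spectral estimator attains it uniformly over entanglement strengths and nuisance covariances (Section 4).

## 2 Imitation Sets the Limit of Clean Recovery

### 2.1 Leakage Measures the Use of Nuisance Coordinates

We use the model of [1]:

$$
x=Q_x\big((s_c,s_e,C_xs_e+n_x)+\eta_x\big),\qquad
y=Q_y\big((s_c,s_e,C_ys_e+n_y)+\eta_y\big). \tag{1}
$$

The clean factors $s_c\in\mathbb R^k$, entangled factors $s_e\in\mathbb R^p$, nuisances $n_x,n_y\in\mathbb R^r$ and noises $\eta_x,\eta_y$ are centered and independent. For $a\in\{x,y\}$, the matrix $Q_a$ is unknown and orthogonal, and

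$$
\operatorname{Cov}(s_c)=\operatorname{diag}(\kappa_i)\succ0,\qquad
\operatorname{Cov}(s_e)=\operatorname{diag}(\tau_j)\succ0,\qquad
\operatorname{Cov}(\eta_a)=\operatorname{diag}(\sigma_{a,j}^2).
$$

Write $q=k+p$ and $d=q+r$, and assume $r>p\ge1$ throughout. The first $k$ latent coordinates are *clean*, the first $q$ are *shared*, and the last $r$ are *nuisance* coordinates.

Let $\Pi_a$ project onto the last $r$ columns of $Q_a$. The *leakage* of a linear encoder $W_a$ is

$$
\operatorname{leak}(W_a)=\max\big\{\|\Pi_aw\|^2:\ w^\top\in\operatorname{row}(W_a),\ \|w\|=1\big\}.
$$

Zero leakage is the clean-coordinate identifiability of [1]. A *population procedure* is any map from the law of $(x,y)$ to a pair of encoders. It may depend on the parameters that define the model class.

### 2.2 One Inequality Decides Which Coordinates Can Be Imitated

Theorem 3 of [1] is stated in terms of the clean parameters $(\kappa_i,\sigma_{x,i}^2,\sigma_{y,i}^2)_{i\le k}$ and the quantities in the bounds

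$$
\|C_a\|_2\le\varepsilon_a,\qquad \tau_j\le\tau,\qquad \sigma_{a,j}^2\ge\nu_a>0\quad(j>k). \tag{2}
$$

Let $\mathcal M$ be the class of models (1) with given clean parameters that satisfy (2). Nuisance covariances are unrestricted. Put

$$
\ell_{a,i}=\kappa_i+\sigma_{a,i}^2,\qquad \bar\tau_a=(1+\varepsilon_a^2)\tau,\qquad
M_{a,i}=\min\Big\{\bar\tau_a,\ (\ell_{a,i}-\nu_a)_+,\ \kappa_i\sqrt{1+\varepsilon_a^2}\Big\}.
$$

Call the index $i\le k$ *imitable* if $\kappa_i^2\le M_{x,i}M_{y,i}$, and let $\mathcal I$ be the set of imitable indices.

**Theorem 1 (Clean recovery by any procedure).** *Assume that the triples $(\kappa_i,\sigma_{x,i}^2,\sigma_{y,i}^2)$ are distinct. Some population procedure returns rank-$m$ encoders supported on the clean coordinates, for every model in $\mathcal M$, if and only if*

$$
m\le k-\min\{p,|\mathcal I|\}.
$$

*Necessity holds already for Gaussian models.*

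The proof (Appendix A.2.1) gives an explicit procedure, which solves $k$ linear systems in the covariance matrices.

Table 1 compares Theorem 1 with the conditions of [1], rewritten using $\gamma_a=\bar\tau_a/(\bar\tau_a+\nu_a)$.

Table 1: Rank-$m$ clean recovery is guaranteed when at least $m$ indices satisfy the listed inequality.

| Method | Condition on index $i$ |
|---|---|
| Contrastive, match, latent prediction [1] | $(\gamma_x\ell_{x,i})(\gamma_y\ell_{y,i})<\kappa_i^2$ |
| Token generation $x\to y$ [1] | $(\gamma_x\ell_{x,i})\,\bar\tau_y<\kappa_i^2$ |
| Token generation $y\to x$ [1] | $\bar\tau_x\,(\gamma_y\ell_{y,i})<\kappa_i^2$ |
| Theorem 1 | $M_{x,i}M_{y,i}<\kappa_i^2$ |

Since $\gamma_a\ell_{a,i}=(1-\gamma_a)\bar\tau_a+\gamma_a(\ell_{a,i}-\nu_a)$, each of the first three conditions implies the fourth. Whitening averages two upper bounds on the entangled signal, whereas the best procedure uses the smaller one.

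The difference can be large. When $\sigma_{a,i}^2=\nu_a$, our condition becomes

$$
\big(1+\min\{\varepsilon_x,\varepsilon_y\}^2\big)\,\tau<\kappa_i .
$$

As $\varepsilon_x\to\infty$, it still allows every $\bar\tau_y<\kappa_i$. The best of the six losses allows only $\bar\tau_y$ up to $\kappa_i/(1+\nu_x/\kappa_i)$.

Some side information is unavoidable, even to choose between the two token losses. Take Gaussian models with $k=p=1$, $\kappa_1=2$, $\tau_1=1$, $n_x=n_y=0$, and noise variance $2$ outside the clean coordinate. Let $(\|C_x\|^2,\|C_y\|^2)=(0,3)$ and $(\sigma_{x,1}^2,\sigma_{y,1}^2)=(4,1)$. The clean pair has variances $(6,3)$, the entangled pair has variances $(3,6)$, and both have covariance $2$. This model satisfies the $y\to x$ condition, and its mirror image satisfies the $x\to y$ condition. For suitable $Q_a$, the two models have the same law and orthogonal clean directions.

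**Takeaway** The losses of [1] fail once an entangled factor outranks a clean one. An informed procedure fails only when an entangled factor can reproduce a clean one exactly.

## 3 A Nuisance Floor Removes the Entanglement Barrier

The models that prove necessity in Theorem 1 have $n_x=n_y=0$, as does the worst case in [1]. To measure how far a model is from this situation, define the *variance gap*

$$
g_a=\lambda_{\min}\Big(\operatorname{Cov}(n_a)+\operatorname{diag}(\sigma_{a,j}^2)_{j>q}\Big)-\max_{j\le q}\sigma_{a,j}^2 .
$$

Under isotropic noise, $g_a$ is the smallest eigenvalue of $\operatorname{Cov}(n_a)$.

A gap does not rescue the six losses. By Proposition 1 of [1], every optimal rank-$q$ image encoder that they train has row space $\Sigma_{xx}^{-1}\operatorname{range}(\Sigma_{xy})$. With noise covariance $\sigma^2I$ and $\operatorname{Cov}(n_x)=hI$, its leakage is

$$
\frac{\|C_x\|_2^2}{\|C_x\|_2^2+(1+h/\sigma^2)^2},
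$$

which tends to one as entanglement grows.

We keep the alignment loss but constrain the weights instead of the outputs:

$$
\mathcal L_{\rm orth}=\mathbb E\|W_xx-W_yy\|^2,\qquad W_xW_x^\top=W_yW_y^\top=I_q. \tag{3}
$$

**Theorem 2 (Leakage with and without a gap).**

(i) *Suppose $g_x,g_y>0$. Every feasible pair in (3) satisfies*

$$
\mathcal L_{\rm orth}-\min\mathcal L_{\rm orth}\ \ge\ g_x\operatorname{leak}(W_x)+g_y\operatorname{leak}(W_y).
$$

*Hence every minimizer spans exactly the $q$ shared coordinates. This remains true if $C_as_e$ is replaced by any square-integrable function of $(s_c,s_e)$.*

(ii) *Consider the Gaussian models with isotropic noise, $\|C_x\|_2\le\varepsilon_x$ and unrestricted nuisance covariances. For $k<m\le q$, the smallest worst-case leakage of a rank-$m$ image encoder, over all population procedures, is $\varepsilon_x^2/(1+\varepsilon_x^2)$.*

The proof is in Appendix A.2.2. Part (ii) shows that, without a gap, the cap $m\le k$ in Theorem 2 of [1] binds every method in the worst case. Part (i) lifts the cap to $k+p$, the largest rank at which zero leakage is possible.

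**Takeaway** A whitened encoder benefits from reading the second copy of $s_e$, because that copy improves its signal-to-noise ratio. An encoder with orthonormal weights pays for the extra variance it reads. A positive gap in both modalities is enough to keep it on the shared coordinates.

## 4 The Minimax Sample Threshold Does Not Depend on Entanglement

Theorem 2 leaves open whether strong entanglement makes recovery expensive in data. We now compute the cost exactly in an isotropic Gaussian setting.

Fix $k,p$ and $\sigma^2,h>0$. For $\varepsilon_x,\varepsilon_y\in[0,\infty]$, let $\mathcal G(\varepsilon_x,\varepsilon_y)$ consist of the Gaussian models (1) with

$$
\operatorname{Cov}(\eta_a)=\sigma^2I,\qquad \operatorname{Cov}(n_a)\succeq hI,\qquad \|C_a\|_2\le\varepsilon_a .
$$

The factor variances are arbitrary, and the nuisance covariances have no upper bound. For a class $\mathcal G$, define

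$$
\mathcal R_m(\mathcal G)=\inf_{\widehat W_x}\ \sup_{\mathcal G}\ \mathbb E\operatorname{leak}(\widehat W_x).
$$

The infimum is over all estimators of a rank-$m$ encoder from $N$ independent pairs, including randomized ones. Put $\omega=1+\sigma^2/h$ and

$$
\Lambda(\alpha)=
\begin{cases}
\dfrac{\alpha\,\omega(\omega-1)}{1-\alpha\omega}, & \alpha\omega^2<1,\\[2mm]
1, & \alpha\omega^2\ge1 .
\end{cases}
$$

Our estimator, *minor-component alignment*, is a spectral counterpart of (3). It needs to know only $q$.

1. Stack each pair into a vector in $\mathbb R^{2d}$. Form the uncentered sample covariance $\widehat\Sigma$, with smallest eigenvalue $\lambda_1$.
2. Let $\widehat V$ collect the orthonormal eigenvectors with eigenvalue at most $(1+N^{-1/8})\lambda_1$. Split its rows into blocks $\widehat V_x$ and $\widehat V_y$.
3. Take the top $q$ left singular vectors of $\widehat V_a$ as the rows of $\widehat W_a$, completing them arbitrarily if there are fewer than $q$.

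**Theorem 3 (Exact minimax leakage).** *Let $d,N\to\infty$ with $d/N\to\alpha\in(0,\infty)$.*

(i) *For all $\varepsilon_x,\varepsilon_y\in[0,\infty]$ and $1\le m\le q$,*

$$
\mathcal R_m\big(\mathcal G(\varepsilon_x,\varepsilon_y)\big)\longrightarrow\Lambda(2\alpha).
$$

*Minor-component alignment attains this value at rank $q$, in both modalities.*

(ii) *Prescribe any positive values of $\kappa_i$ and $\tau_j$, and let $\mathcal G'\subset\mathcal G(\infty,\infty)$ be the resulting subclass. For $k<m\le q$,*

$$
\Lambda(\alpha)\le\liminf\mathcal R_m(\mathcal G')\le\limsup\mathcal R_m(\mathcal G')\le\Lambda(2\alpha).
$$

The proof is in Appendices A.2.3 and A.2.4. The hardest model in (i) has no entanglement at all. Its shared factors have variance $h/2$, so the normalized sum of the two copies of a shared coordinate has exactly the variance of a nuisance coordinate. Only their difference remains visible. Part (ii) shows that the cost is not an artifact of weak signal: under unrestricted entanglement, arbitrarily strong factors save at most half of the samples.

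For example, let $h=\sigma^2$. With $N\le8d$, every estimator has worst-case leakage tending to one. Above this threshold, the optimal leakage is asymptotically $4d/(N-4d)$.

**Takeaway** In this setting, the worst-case difficulty is set by $N/d$ and by the ratio of nuisance floor to noise. One estimator is optimal in the weakly, asymmetrically and strongly entangled regimes alike.

## 5 Conclusion & Limitations

Without a nuisance floor, the recovery regions of [1] can be enlarged up to the limit in Theorem 1 and no further. With a variance gap, both the regions and the rank cap disappear at the population level. In the isotropic Gaussian setting, what remains is the sample threshold $N=2d(1+\sigma^2/h)^2$.

Our encoders are linear. Our procedures use the orthogonal mixing in (1), and Theorem 2(i) uses the equal scale of the shared coordinates in the two modalities. Canonical correlation analysis is insensitive to both features, so it may be preferable when they are doubtful.

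Theorem 1 needs the clean parameters, and Theorems 2(i) and 3 need $q$. Theorem 3 assumes fixed $q$, a common noise level and a common floor. We have not determined the sharp constant for unequal noise levels or floors, or closed the factor of two in part (ii). We report no experiments.

## References

[1] Y.-A. Cheng, S. Chen, Z. Lu, X. Yu, G. Dhimoïla, and T. Serre. A unified spectral theory of multimodal losses. *NeurIPS*, 2026.

[2] I. Kamai, H. Van Assel, A. Regev, H. B. Perets, and R. Balestriero. When to align, when to predict: A phase diagram for multimodal learning. arXiv:2606.11190, 2026.

[3] I. Daunhawer, A. Bizeul, E. Palumbo, A. Marx, and J. E. Vogt. Identifiability results for multimodal contrastive learning. *ICLR*, 2023.

[4] J. P. Van de Geer. Linear relations among k sets of variables. *Psychometrika*, 1984.

[5] J. M. F. ten Berge. Generalized approaches to the MAXBET problem and the MAXDIFF problem, with applications to canonical correlations. *Psychometrika*, 1988.

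[6] G. H. Golub and C. F. Van Loan. An analysis of the total least squares problem. *SIAM Journal on Numerical Analysis*, 1980.

[7] L. J. Gleser. Estimation in a multivariate "errors in variables" regression model: Large sample results. *Annals of Statistics*, 1981.

[8] C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021.

[9] A. Bykhovskaya and V. Gorin. High-dimensional canonical correlation analysis. arXiv:2306.16393.

[10] Z. Ma and X. Li. Subspace perspective on canonical correlation analysis: Dimension reduction and minimax rates. arXiv:1605.03662.

[11] H. Du, H. Hu, and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.

[12] Ridge canonical correlation analysis in high dimensions: Optimality and tuning. arXiv:2612.50207.

[13] J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *Journal of Multivariate Analysis*, 2006.

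[14] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 2011.

[15] Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *Journal of Multivariate Analysis*, 2012.

[16] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 2018.

[17] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[18] G. Raskutti, M. J. Wainwright, and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[19] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 2013.

## Appendix

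### A.1 Related Work

**Recovery by multimodal objectives.** The closest work is [1], whose model and recovery criterion we adopt. Kamai et al. [2] derive a phase diagram for alignment and prediction when nuisance is correlated across modalities, and use labeled data to locate a dataset in it. Daunhawer et al. [3] identify shared content under nonlinear mixing, when both modalities carry that content exactly.

**Low-variance directions.** Criterion (3) belongs to a classical family of matching criteria with orthonormal weights [4, 5]. Using the smallest eigenvectors of stacked data is the idea behind total least squares and errors-in-variables regression [6, 7]. Penalizing variation between observations of one object, to gain robustness to shift, appears in [8]. We claim none of these devices as new.

**High-dimensional estimation.** The accuracy of canonical directions and its limits are studied in [9–12]. Outlier locations and eigenvector overlaps in spiked models are classical [13–15], and $1-\Lambda$ is the familiar overlap for a negative spike in white noise. The optimality of the corresponding detection threshold is treated in [16]. Lemma 1 applies Gordon's inequality [17] slice by slice, as in [18], and Lemma 2(iii) uses the standard leave-one-out argument.

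**What is added here.** Theorems 1 and 2(ii) bound all procedures in the entangled-shared model. Theorem 3 identifies a negative spike as the least favorable case of that model. Its matching upper bound allows unbounded signal, entanglement and nuisance, as well as extra population eigenvalues arbitrarily close to the smallest one.

### A.2 Proofs

#### A.2.1 Proof of Theorem 1

**Setup.** Let $P_a=\begin{bmatrix}I_p\\ C_a\end{bmatrix}$ and $K=\operatorname{Cov}(s_e)$. In latent coordinates, each covariance splits into a diagonal clean block and a non-clean block. The non-clean block of $\Sigma_{xy}$ is $P_xKP_y^\top$. That of $\Sigma_{aa}$ is at least $P_aKP_a^\top+\nu_aI$.

**Sufficiency.** For each $i\le k$, compute the space $\mathcal K_i$ of pairs $(u,v)$ satisfying

$$
\Sigma_{xx}u=\ell_{x,i}u,\qquad \Sigma_{yy}v=\ell_{y,i}v,\qquad
\Sigma_{xy}v=\kappa_iu,\qquad \Sigma_{yx}u=\kappa_iv. \tag{A1}
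$$

By the block structure, $\mathcal K_i$ is the direct sum of a clean part and a non-clean part. Since the triples are distinct, the clean part is the line through $(Q_xe_i,Q_ye_i)$. Thus $\mathcal K_i$ reveals coordinate $i$ whenever $\dim\mathcal K_i=1$. It remains to show that at most $\min\{p,|\mathcal I|\}$ indices have a nonzero non-clean part.

Let $(u,v)$ be a nonzero non-clean solution, written in latent coordinates. Since $\kappa_i\|u\|^2=u^\top\Sigma_{xy}v=\kappa_i\|v\|^2$, we may take both vectors to have unit norm. Put

$$
\theta_x=u^\top P_xKP_x^\top u,\qquad \theta_y=v^\top P_yKP_y^\top v .
$$

Cauchy–Schwarz gives $\kappa_i^2\le\theta_x\theta_y$. We have $\theta_x\le\bar\tau_x$ because $\|P_x\|_2^2\le1+\varepsilon_x^2$, and $\theta_x\le\ell_{x,i}-\nu_x$ by the first equation of (A1).

The top block of the identity $P_yKP_x^\top u=\kappa_iv$ gives $\|KP_x^\top u\|\le\kappa_i$. Hence

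$$
\theta_x\le\|P_x^\top u\|\,\|KP_x^\top u\|\le\kappa_i\sqrt{1+\varepsilon_x^2}.
$$

So $\theta_x\le M_{x,i}$, and likewise $\theta_y\le M_{y,i}$. Therefore $i\in\mathcal I$.

Next, let $(u,v)\in\mathcal K_i$ and $(u',v')\in\mathcal K_j$. By (A1),

$$
\kappa_i\,u^\top u'=\kappa_j\,v^\top v',\qquad \kappa_i\,v^\top v'=\kappa_j\,u^\top u' .
$$

If $u^\top u'\ne0$, then $v^\top v'\ne0$ and $\kappa_i=\kappa_j$. The first two equations of (A1) then give $\ell_{a,i}=\ell_{a,j}$ for both modalities, so $i=j$.

Non-clean solutions for different indices therefore have orthogonal $u$-components. These components lie in the $p$-dimensional range of $P_x$, so at most $p$ indices have such a solution.

**Necessity.** Choose $J=\min\{p,|\mathcal I|\}$ imitable indices. Assign to each its own entangled factor and its own nuisance coordinate. For a chosen index $i$, set

$$
\theta_a=\frac{\kappa_iM_{a,i}}{\sqrt{M_{x,i}M_{y,i}}},\qquad
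\tau'=\min\{\tau,\theta_x,\theta_y\},\qquad
c_a=\sqrt{\theta_a/\tau'-1}.
$$

Then $0<\theta_a\le M_{a,i}$ and $\theta_x\theta_y=\kappa_i^2$. Moreover,

$$
1+c_a^2=\max\{\theta_a/\tau,\ 1,\ \theta_a^2/\kappa_i^2\}\le1+\varepsilon_a^2 .
$$

Give the assigned factor variance $\tau'$ and loading $c_a$ on the assigned nuisance coordinate. Give that coordinate and the factor's own coordinate the noise variance $\ell_{a,i}-\theta_a\ge\nu_a$. Set all other entries of $C_a$ to zero, take $n_a=0$, and choose the remaining variances to satisfy (2). Make all variables Gaussian. This model lies in $\mathcal M$.

In the plane of the two coordinates, project modality $a$ onto $(1,c_a)/\sqrt{1+c_a^2}$. The resulting pair has variances $\ell_{x,i},\ell_{y,i}$ and covariance $\sqrt{\theta_x\theta_y}=\kappa_i$. Because the noise in each plane is isotropic, the pair is independent of all orthogonal coordinates. It therefore has the same law as clean pair $i$, and the two can be exchanged.

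Exchanging all $J$ pairs defines orthogonal maps $T_x,T_y$ that preserve the joint law of the latent vectors. The models with mixing matrices $Q_a$ and $Q_aT_a$ thus have the same observed law. Their clean subspaces intersect in dimension $k-J$, so a procedure that succeeds on both has $m\le k-J$. ∎

#### A.2.2 Proof of Theorem 2

**Part (i).** Write $W_aQ_a=[A_a\ \ B_a]$, where $A_a$ has $q$ columns. Let $D_a$ be the noise covariance on the shared coordinates. Let $R_a$ be the covariance of nuisance plus noise on the other coordinates.

By independence, the loss is a nonnegative contribution from $(s_c,s_e)$ plus

$$
\sum_a\big[\operatorname{tr}(A_aD_aA_a^\top)+\operatorname{tr}(B_aR_aB_a^\top)\big].
$$

This holds whatever function of $(s_c,s_e)$ enters the nuisance coordinates. The constraint implies that $I-A_a^\top A_a$ is positive semidefinite with trace $\|B_a\|_F^2$. Hence

$$
\operatorname{tr}(A_aD_aA_a^\top)\ge\operatorname{tr}D_a-\|D_a\|_2\|B_a\|_F^2,
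\qquad
\mathcal L_{\rm orth}\ge\sum_a\big(\operatorname{tr}D_a+g_a\|B_a\|_F^2\big).
$$

The choice $A_a=I$, $B_a=0$ has loss $\operatorname{tr}D_x+\operatorname{tr}D_y$, which is therefore the minimum. Finally, $\operatorname{leak}(W_a)=\|B_a\|_2^2\le\|B_a\|_F^2$.

**A rotated family.** Let $F_0=[e_{k+1},\dots,e_q]$. Let $F$ have $p$ orthonormal columns supported on the last $r$ standard coordinates. For $\varepsilon\ge0$, put

$$
E=\frac{F_0+\varepsilon F}{\sqrt{1+\varepsilon^2}},\qquad
E'=\frac{\varepsilon F_0-F}{\sqrt{1+\varepsilon^2}} .
$$

Let $Q_x$ begin with the columns $e_1,\dots,e_k,E,E'$. Take $C_x=\varepsilon\begin{bmatrix}I_p\\0\end{bmatrix}$, noise covariance $\sigma^2I$, and $\operatorname{Cov}(n_x)=hI$ with $h\ge0$. Keep the parameters of $y$ fixed.

Since $E+\varepsilon E'=\sqrt{1+\varepsilon^2}\,F_0$, the Gaussian model has the form

$$
x=\big(s_c,\sqrt{1+\varepsilon^2}\,s_e,0\big)+\xi,\qquad
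\operatorname{Cov}(\xi)=(\sigma^2+h)I-h\Big(\sum_{i\le k}e_ie_i^\top+EE^\top\Big), \tag{A2}
$$

where $\xi$ is independent of $(s_c,s_e,y)$.

**Part (ii).** Take $h=0$ and $\varepsilon=\varepsilon_x$ in (A2). The observed law then does not depend on $F$. A row space of dimension greater than $k$ contains a unit vector $w$ orthogonal to $e_1,\dots,e_k$. Since $r>p$, some $F$ satisfies $F^\top w=0$. In that model,

$$
\|\Pi_xw\|^2=1-\|E^\top w\|^2\ge\frac{\varepsilon_x^2}{1+\varepsilon_x^2}.
$$

Conversely, $\operatorname{range}(\Sigma_{xy})$ consists of the vectors $Q_x(u,v,C_xv)$ with $u\in\mathbb R^k$ and $v\in\mathbb R^p$. Every $m$-dimensional subspace of it has leakage at most $\varepsilon_x^2/(1+\varepsilon_x^2)$. ∎

#### A.2.3 Proof of the upper bounds in Theorem 3

**Shared notation.** Rescale so that $\sigma^2=1$, and hence $\omega=1+1/h$. Let $\widehat\Sigma$ be the sample covariance of $N$ draws from $\mathcal N(0,\Sigma)$ in $\mathbb R^D$. Assume

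$$
D\omega^2/N\le1-\delta
$$

for a fixed $\delta>0$. All constants and error terms depend only on $h,q,\delta$. "With high probability" means with probability tending to one, uniformly in $\Sigma$.

We use two standard facts.

- *Gordon's inequality* [17]. Let $G\in\mathbb R^{N\times D}$ and $g\in\mathbb R^D$ be standard Gaussian, and let $\mathcal S$ be a nonempty closed subset of the unit sphere. With probability at least $1-e^{-t^2/2}$,
$$
\min_{\phi\in\mathcal S}\|G\phi\|\ge\sqrt N-1-\mathbb E\max_{\phi\in\mathcal S}g^\top\phi-t .
$$
- *The Hanson–Wright inequality* [19]. If $M\in\mathbb R^{N\times N}$ is fixed with $\|M\|_2\le C$ and $g\in\mathbb R^N$ is standard Gaussian, then $|g^\top Mg-\operatorname{tr}M|\le N^{3/4}$ with probability at least $1-2e^{-c\sqrt N}$. Here $c>0$ depends only on $C$.

**Lemma 1 (A lower bound on the sample covariance).** *Let $A$ be deterministic, with $0\preceq A\prec\Sigma$ and $N^{-1}\operatorname{tr}\big(\Sigma(\Sigma-A)^{-1}\big)\le\zeta\le1$. With high probability,*

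$$
\widehat\Sigma\succeq\big(1-O(N^{-1/4})\big)(1-\zeta)A .
$$

*Proof.* Write $\widehat\Sigma=\Sigma^{1/2}G^\top G\Sigma^{1/2}/N$ and $T=I-\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $0\prec T\preceq I$ and $\operatorname{tr}T^{-1}\le N\zeta$.

Over unit vectors with $\phi^\top T\phi\le u^2$, the expected maximum of $g^\top\phi$ is at most $u\,\mathbb E\|T^{-1/2}g\|\le u\sqrt{N\zeta}$. Apply Gordon's inequality with $t=N^{1/4}$ for each $u\in\{1/N,2/N,\dots,1\}$. With high probability, every unit $\phi$ then satisfies

$$
\|G\phi\|/\sqrt N\ge1-u\sqrt\zeta-3N^{-1/4},\qquad u=(\phi^\top T\phi)^{1/2}.
$$

The identity

$$
(1-u\sqrt\zeta)^2=(1-\zeta)(1-u^2)+(u-\sqrt\zeta)^2
$$

gives $\widehat\Sigma+6N^{-1/4}\Sigma\succeq(1-\zeta)A$. Gordon's inequality on the whole sphere gives $\Sigma\preceq O(1)\widehat\Sigma$, which absorbs the error term. ∎

**A common setting.** The upper and lower bounds both use the following structure.

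- The space splits orthogonally as $\mathbb R^D=\mathcal E\oplus\mathcal H_x\oplus\mathcal H_y$, with $\dim\mathcal E\le2q$. The projector onto $\mathcal H_a$ is $\Pi_a$, and $\mathcal H=\mathcal H_x\oplus\mathcal H_y$.
- The covariance is $\Sigma=\Psi+L$, where $\Psi=I_{\mathcal E}\oplus\Psi_x\oplus\Psi_y$ and $\Psi_a\succeq(1+h)I$.
- The matrix $L\succeq0$ has rank at most $q$, and $LU=0$ for some $U$ with $q$ orthonormal columns in $\mathcal E$.

Let $b_j$ be the eigenvalues of $\Psi_x$ and $\Psi_y$, and write $j\in a$ for those of $\Psi_a$. Put $\omega_j=b_j/(b_j-1)\in(1,\omega]$ and

$$
z=1-\frac1N\sum_j\omega_j,\qquad
\pi_a=\frac1{Nz}\sum_{j\in a}\omega_j(\omega_j-1),\qquad
\mu=1-\pi_x-\pi_y=\frac{1-N^{-1}\sum_j\omega_j^2}{z}.
$$

Both $z$ and $\mu$ lie in $[\delta,1]$.

**Lemma 2 (Directions of nearly minimal sample variance).** *In this setting, the following hold with high probability.*

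(i) *The smallest eigenvalue of $\widehat\Sigma$ is at least $z-O(N^{-1/4})$.*

(ii) *Every unit $v$ with $v^\top\widehat\Sigma v\le z+2N^{-1/8}$ has $\|\Pi_av\|^2=\pi_a+O(N^{-1/16})$ for both $a$.*

(iii) *There is a $q$-dimensional subspace $\mathcal T\subseteq\operatorname{range}(U)\oplus\mathcal H$ whose unit vectors satisfy $v^\top\widehat\Sigma v\le z+O(N^{-1/4})$.*

*Proof of (i) and (ii).* For small $|t|$, let

$$
A=(1-N^{-1/2})\Pi_{\mathcal E}+\Pi_{\mathcal H}+t\Pi_a .
$$

Then $0\preceq A\prec\Psi\preceq\Sigma$. The quantity $\operatorname{tr}(\Sigma(\Sigma-A)^{-1})=D+\operatorname{tr}(A(\Sigma-A)^{-1})$ is decreasing in $\Sigma$, so

$$
\frac1N\operatorname{tr}\big(\Sigma(\Sigma-A)^{-1}\big)
\le\frac1N\operatorname{tr}\big(\Psi(\Psi-A)^{-1}\big)
=1-z+tz\pi_a+O(t^2+N^{-1/2}).
$$

By Lemma 1, every unit $v$ satisfies

$$
v^\top\widehat\Sigma v\ge z+tz\big(\|\Pi_av\|^2-\pi_a\big)-O(t^2+N^{-1/4}).
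$$

Taking $t=0$ proves (i). Taking $t=\pm N^{-1/16}$ proves (ii).

*Proof of (iii).* Let $B$ and $S$ be the compressions of $\Sigma$ and $\widehat\Sigma$ to $\mathcal H$. The same calculation on $\mathcal H$, with $A=(1+t)I$, gives

$$
S\succeq\big(z+tz\mu-O(t^2+N^{-1/4})\big)I .
$$

Choosing a small constant $t>0$ shows that $S\succeq(z+c)I$ with high probability, for a constant $c>0$. We work on this event.

In an eigenbasis of $B$, the data on $\mathcal H$ form a matrix $Z$ with independent columns $\tilde b_j^{1/2}g_j$. Here $\tilde b_j\ge1+h$ are the eigenvalues of $B$, and the $g_j$ are standard Gaussian. Define

$$
M=I_N-\frac1NZ(S-z)^{-1}Z^\top,\qquad \chi=\frac1N\operatorname{tr}M .
$$

The eigenvalues of $M$ are $1$ and $-z/(s-z)$, where $s$ ranges over the eigenvalues of $S$. Hence $\|M\|_2=O(1)$.

Define $M_j$ in the same way with column $j$ removed. Interlacing gives $\|M_j\|_2=O(1)$ and $\operatorname{tr}M_j=\operatorname{tr}M+O(1)$. Since $M_j$ is independent of $g_j$, Hanson–Wright and a union bound give

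$$
\chi_j:=g_j^\top M_jg_j/N=\chi+O(N^{-1/4})\quad\text{for all }j .
$$

The Schur complement formula gives $[(S-z)^{-1}]_{jj}=1/(\tilde b_j\chi_j-z)$. Substituting this into the definition of $\chi$ yields

$$
1=\chi+\frac1N\sum_j\frac{\tilde b_j\chi_j}{\tilde b_j\chi_j-z}. \tag{A3}
$$

We claim that $\chi\le z+O(N^{-1/4})$. For $u\ge z$, let

$$
f(u)=u+\frac1N\sum_j\frac{\tilde b_ju}{\tilde b_ju-z}.
$$

The matrix $B$ exceeds $\Psi_x\oplus\Psi_y$ by a positive semidefinite matrix of rank at most $q$. Interlacing therefore gives $f(z)=1+O(1/N)$, and monotonicity of eigenvalues gives $f'(u)\ge f'(z)\ge\mu\ge\delta$.

Suppose $\chi\ge z$. The summands of $f$ have uniformly bounded derivatives for $u\ge z-O(N^{-1/4})$, so (A3) gives $f(\chi)=1+O(N^{-1/4})$. Together with the bounds on $f(z)$ and $f'$, this proves the claim.

Since $\Sigma U=U$, the data along $U$ form a standard Gaussian matrix $G_0\in\mathbb R^{N\times q}$ independent of $Z$. Let $\mathcal T$ consist of the vectors

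$$
v=U\theta-\frac1N(S-z)^{-1}Z^\top G_0\theta,\qquad \theta\in\mathbb R^q,
$$

where the second term is regarded as an element of $\mathcal H$. Hanson–Wright and polarization give $G_0^\top MG_0/N=\chi I+O(N^{-1/4})$. Hence

$$
v^\top(\widehat\Sigma-z)v=\theta^\top\big(G_0^\top MG_0/N-z\big)\theta\le O(N^{-1/4})\|\theta\|^2 .
$$

As $\|\theta\|\le\|v\|$, this proves (iii). ∎

**Leakage of the estimator.** If $2\alpha\omega^2\ge1$, the upper bound is trivial. Otherwise, let $E_a$ denote the first $q$ columns of $Q_a$. Every model in $\mathcal G(\infty,\infty)$ fits the common setting with $D=2d$ and

$$
U=\frac1{\sqrt2}\begin{bmatrix}E_x\\-E_y\end{bmatrix}. \tag{A4}
$$

Here $\mathcal E$ is the span of the shared coordinates of both modalities, and $L$ is the covariance contributed by $(s_c,s_e)$. We have $LU=0$ because the shared factors cancel in $E_x^\top x-E_y^\top y$.

By Lemma 2(i) and (iii), $\lambda_1=z+O(N^{-1/4})$. So Lemma 2(ii) applies to every unit vector in $\operatorname{range}(\widehat V)$ and to every unit vector in $\mathcal T$. A unit $v\in\mathcal T$ satisfies

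$$
\lambda_1N^{-1/8}\operatorname{dist}\big(v,\operatorname{range}\widehat V\big)^2\le v^\top\widehat\Sigma v-\lambda_1=O(N^{-1/4}),
$$

so it lies within $o(1)$ of $\operatorname{range}(\widehat V)$.

The component of such a $v$ along $U$ has squared norm $\mu+o(1)$, and (A4) divides it equally between the modalities. Its image block therefore has $\|v_x\|^2=\mu/2+\pi_x+o(1)$. By the min–max principle, the $q$-th largest squared singular value of $\widehat V_x$ is at least $\mu/2+\pi_x-o(1)$.

Every unit vector in the row space of $\widehat W_x$ thus has the form $v_x/\|v_x\|$, for a unit $v\in\operatorname{range}(\widehat V)$ with $\|v_x\|^2\ge\mu/2+\pi_x-o(1)$. Lemma 2(ii) gives

$$
\operatorname{leak}(\widehat W_x)\le\frac{\pi_x}{\mu/2+\pi_x}+o(1).
$$

Finally,

$$
\frac{2\pi_x}{\mu}=\frac{2N^{-1}\sum_{j\in x}\omega_j(\omega_j-1)}{1-N^{-1}\sum_j\omega_j^2}
\le\frac{2\alpha\,\omega(\omega-1)}{1-2\alpha\omega^2}+o(1).
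$$

Hence the leakage is at most $\Lambda(2\alpha)+o(1)$ with high probability, uniformly over the class. Since leakage is at most one, the bound also holds in expectation. The same argument applies to $y$, and discarding rows cannot increase leakage. ∎

#### A.2.4 Proof of the lower bounds in Theorem 3

We keep $\sigma^2=1$ and first treat a negative spike in white noise. A *frame* is a matrix with orthonormal columns.

**Lemma 3 (Only the bottom eigenvectors locate the spike).** *Let $U$ be a uniformly random $q$-frame in $\mathbb R^D$, and observe $N$ draws from $\mathcal N(0,(1+h)I-hUU^\top)$. Suppose $D/N\to\beta$ with $\beta\omega^2<1$. Let $V$ contain the bottom $q$ eigenvectors of $\widehat\Sigma$. Every estimator $w$ with $\|w\|\le1$ satisfies*

$$
\|U^\top w\|^2=\big(1-\Lambda(\beta)\big)\|V^\top w\|^2+o_P(1).
$$

*Proof.* Order the sample eigenvalues increasingly. Apply Lemma 2 with $\mathcal E=\operatorname{range}(U)$, $L=0$ and $\mathcal H_y=\{0\}$. It gives $\lambda_q\le1-\beta\omega+o_P(1)$. It also shows that every squared singular value of $V^\top U$ tends to $1-\Lambda(\beta)>0$.

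Interlacing and Gordon's inequality on $\mathcal E^\perp$ give $\lambda_{q+1}\ge(1+h)(1-\sqrt\beta)^2-o_P(1)$. Therefore

$$
\lambda_{q+1}-\lambda_q\ge h(1-\omega\sqrt\beta)^2-o_P(1). \tag{A5}
$$

Write $\Gamma=UU^\top$ in the sample eigenbasis. Its posterior density with respect to the uniform law is proportional to

$$
\exp\Big(-\frac N{2\omega}\sum_j\lambda_j\Gamma_{jj}\Big).
$$

Under a rotation in the $(i,j)$ plane, $\Gamma_{ij}$ has derivative $\Gamma_{ii}-\Gamma_{jj}$, and the sum in the exponent has derivative $2(\lambda_j-\lambda_i)\Gamma_{ij}$. The uniform law is rotation invariant, so integration by parts gives

$$
\frac N\omega(\lambda_j-\lambda_i)\,\mathbb E[\Gamma_{ij}^2\mid\text{data}]
=\mathbb E[\Gamma_{ii}-\Gamma_{jj}\mid\text{data}]\le1 .
$$

The posterior is also invariant under a sign change of any eigenvector. Thus $\mathbb E[\Gamma_{ij}\Gamma_{ij'}\mid\text{data}]=0$ for $i\le q$ and distinct $j,j'>q$.

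With $w_\perp=(I-VV^\top)w$, these two facts yield

$$
\mathbb E\big[\|V^\top UU^\top w_\perp\|^2\mid\text{data}\big]\le\frac{q\omega}{N(\lambda_{q+1}-\lambda_q)} .
$$

By (A5), the right side tends to zero in probability. The singular values of $V^\top U$ stay away from zero, so $U^\top w_\perp=o_P(1)$. Hence $U^\top w=(U^\top V)V^\top w+o_P(1)$, and the claim follows. ∎

An estimator can ignore additional samples, and $\Lambda(\beta)\to1$ as $\beta\uparrow\omega^{-2}$. It therefore suffices to prove each lower bound when its claimed value is less than one.

**Part (i).** Take $C_x=C_y=0$, $\operatorname{Cov}(n_a)=hI$, and $\kappa_i=\tau_j=h/2$. Draw $Q_x$ and $Q_y$ independently and uniformly. These models belong to $\mathcal G(0,0)$, and the stacked covariance is

$$
(1+h)I-hUU^\top,
$$

with $U$ as in (A4). This frame has exactly equal weight in the two modalities, so we compare it with a uniform frame.

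By polar decomposition of its two blocks, a uniform $q$-frame in $\mathbb R^{2d}$ can be written as

$$
U'=\begin{bmatrix}E_xT_x\\-E_yT_y\end{bmatrix}.
$$

Here $E_x,E_y$ are independent uniform frames, independent of the positive semidefinite factors $(T_x,T_y)$. The matrix $T_a^2$ has mean $I/2$, and its entries have variance $O(1/d)$. Hence $\mathbb E\|U-U'\|_F^2=O(1/d)$.

Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $(E_x,E_y,T_x,T_y)$ and the data, when the spike is $U$ and $U'$ respectively. The Gaussian divergence formula gives

$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P')
=\frac{Nh^2}{2(1+h)}\,\mathbb E\|(I-U'U'^\top)U\|_F^2
\le\frac{Nh^2}{2(1+h)}\,\mathbb E\|U-U'\|_F^2=O(1). \tag{A6}
$$

Let $u\in\mathbb R^d$ be any unit vector computed from the data. Under $\mathbb P'$, the range of $V$ is uniformly distributed, so its image block satisfies $\|V_x\|_2^2=\frac12+o_P(1)$. Apply Lemma 3 to $w=(u,0)$ with $\beta=2\alpha$. Since $T_x=I/\sqrt2+o_P(1)$, we obtain

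$$
\|E_x^\top u\|^2\le1-\Lambda(2\alpha)+o_P(1)\quad\text{under }\mathbb P' .
$$

For every event $\mathcal A$, the data-processing inequality gives

$$
\mathbb P(\mathcal A)\le\frac{\operatorname{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{\log(1/\mathbb P'(\mathcal A))}.
$$

By (A6), the bound on $\|E_x^\top u\|^2$ therefore also holds under $\mathbb P$.

Choose $u$ in the row space of the estimated encoder. The leakage is at least $1-\|E_x^\top u\|^2$, so its expectation under the prior is at least $\Lambda(2\alpha)-o(1)$. The same lower bound follows for the worst case over any class containing $\mathcal G(0,0)$.

**Part (ii).** Use the family (A2) with the prescribed factor variances and a uniformly random $F$. Reveal $s_c$, $s_e$ and $y$ for every pair. Their law does not depend on $F$, so all information about $F$ is in the draws of $\xi$.

For fixed $d$ and $N$, let $\varepsilon\to\infty$. Then $E\to F$ uniformly, and the law of these draws converges in total variation, uniformly in $F$. In the limit, the first $q$ coordinates of $\xi$ are independent of $F$ and of the other coordinates. The last $r$ coordinates follow the model of Lemma 3, with spike $F$, rank $p$ and $D=r$.

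An encoder of rank greater than $k$ contains a unit vector $w$ orthogonal to $e_1,\dots,e_k$ in its row space, and its leakage is at least $1-\|E^\top w\|^2$. Lemma 3, applied to the last $r$ coordinates of $w$ with $\beta=\alpha$, gives

$$
\mathbb E\|F^\top w\|^2\le1-\Lambda(\alpha)+o(1)
$$

in the limiting model. Choosing $\varepsilon$ sufficiently large for each $d$ proves $\liminf\mathcal R_m(\mathcal G')\ge\Lambda(\alpha)$. ∎
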